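\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Graphon opinion dynamics on planar\\ and minor-free signed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The repelling and the opposing opinion dynamics on a signed graphon are known to be limits, on bounded time intervals, of dynamics on random signed graphs whose degrees grow faster than $\log n$. We determine how sparse the approximating graphs can be when they are designed instead of sampled, with edge weights $\pm1$ and a freely chosen speed parameter. A minor-closed class of graphs reproduces the repelling dynamics of every signed graphon if and only if it contains all planar graphs. It does so for the opposing dynamics if and only if it contains all graphs. The least maximum degree that works for every signed graphon is four for the repelling model and three for the opposing model. For a nonzero graphon, bounded maximum degree forces the speed to diverge. At bounded speed, average degree $9/4$ is enough for the repelling model, whereas the opposing model can require diverging degrees.
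\end{abstract}

\begin{IEEEkeywords}
Graphons; signed graphs; opinion dynamics; planar graphs; graph minors; treewidth
\end{IEEEkeywords}

\section{Introduction}
Antagonism between individuals enters linear models of opinion formation in two standard ways~\cite{shi}. In the \emph{repelling} model, an individual moves away from the opinion of an adversary. In the \emph{opposing} model~\cite{altafini}, the individual moves toward the negative of that opinion. Prisant, Garin and Frasca~\cite{pgf} studied both models on signed graphons. They proved that the graphon solutions are $L^2$ limits, on bounded time intervals, of the solutions on sampled graphs with $n$ nodes whose average degree grows faster than $\log n$.

How much sparser can a network be and still follow the dynamics of a given graphon? A limit on all possible improvements must cover every graph sequence, whether or not it is sampled and whether or not it converges in a graphon norm. We therefore keep the equations, the weights $\pm1$ and the notion of convergence of solutions from~\cite{pgf}, and we leave the graphs and the speed parameter $\alpha_n$ free. We call a class of graphs \emph{universal} for a model if it can reproduce the dynamics of every signed graphon.

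In this paper we identify the universal classes among the minor-closed classes and among the classes of bounded maximum degree. The answers, collected in Theorem~\ref{thm:main}, are different for the two models.
\begin{center}
\begin{tabular}{lll}
\hline
 & Repelling & Opposing\\ \hline
A minor-closed class is universal iff it contains & all planar graphs & all graphs\\
Maximum degree at most $\Delta$ is universal iff & $\Delta\ge4$ & $\Delta\ge3$\\
Bounded average degree always suffices at bounded speed & yes & no\\ \hline
\end{tabular}
\end{center}
Our first contribution consists of constructions. Theorem~\ref{thm:upper} reproduces every repelling dynamics on planar graphs of maximum degree four, and every opposing dynamics on graphs of maximum degree three. There the speed diverges, which is unavoidable for a nonzero graphon. Theorem~\ref{thm:speed} treats the repelling model at constant speed, with average degree at most $9/4$.

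Our second and main contribution consists of matching lower bounds. Theorem~\ref{thm:minor} shows that the opposing dynamics of the complete bipartite graphon forces arbitrarily large clique minors. This graphon has no negative values. Hence some purely cooperative dynamics can be reproduced by planar networks only with the help of repelling edges. Theorem~\ref{thm:cubic} rules out degree three for the repelling model, and Theorem~\ref{thm:width} gives a signed graphon whose dynamics forces unbounded treewidth. The bounds on minors, maximum degree and treewidth hold for all signs, all speeds and all orderings of the nodes.

\paragraph*{Related work}
Graphon limits of network dynamics have been established for dense graphs~\cite{medvedev} and for sparser random graphs with diverging degrees~\cite{oliveira,bayraktar,pgf}. Our constructions use ideas from a different subject, the synthesis of composite media and electrical networks with a prescribed response~\cite{camar,milton,schroder}. The treewidth bound uses a technique from matrix-weighted harmonic analysis~\cite{culiuc}. Section~\ref{sect:discussion} explains what we take from these works and what we add.

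\paragraph*{Outline}
Section~\ref{sect:setup} gives the definitions and a convergence criterion, and Section~\ref{sect:upper} the constructions. Sections~\ref{sect:opp} and~\ref{sect:rep} prove the lower bounds for the two models, which Section~\ref{sect:main} combines with the constructions. Sections~\ref{sect:discussion} and~\ref{sect:conclusion} discuss earlier work and open questions.

\section{Realizations of graphon dynamics}\label{sect:setup}
This section fixes the two models and states what it means for graphs to reproduce a graphon dynamics.

\subsection{Dynamics on signed graphs and graphons}
Let $I=[0,1]$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(I)$. We identify $\R^n$ with the space $V_n\subset L^2(I)$ of functions that are constant on each $I_i=(\frac{i-1}n,\frac in]$. The orthogonal projection on $V_n$ is $\Pi_n$. For a second, fixed size $K$, the intervals of $V_K$ are denoted by $J_1,\dots,J_K$. The symbol $\preceq$ is the positive semidefinite order.

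A signed graph $G_n$ on $\{1,\dots,n\}$ has a symmetric adjacency matrix $A$, with entries in $\{-1,0,1\}$ and zero diagonal. Degrees and all other graph properties refer to the underlying unsigned graph. Given a speed $\alpha_n>0$, the dynamics is $\dot u_n=-L_nu_n$, where
\[
(L_nf)(i)=\alpha_n\sum_jA_{ij}\big(f(i)-f(j)\big)
\quad\text{or}\quad
(L_nf)(i)=\alpha_n\sum_j\big(|A_{ij}|f(i)-A_{ij}f(j)\big)
\]
in the repelling and in the opposing model, respectively. We have $\langle f,L_nf\rangle=\frac{\alpha_n}n\En(f)$, where the \emph{energy} is the sum over the edges
\[
\En(f)=\sum_{\{i,j\}}A_{ij}\big(f(i)-f(j)\big)^2
\quad\text{or}\quad
\En(f)=\sum_{\{i,j\}}\big(f(i)-A_{ij}f(j)\big)^2 .
\]

A signed graphon is a symmetric measurable function $W:I^2\to[-1,1]$. Its dynamics is $\dot u=-Lu$, where, respectively,
\[
Lf(x)=\int_IW(x,y)\big(f(x)-f(y)\big)\dd y
\quad\text{or}\quad
Lf(x)=\int_I\big(|W(x,y)|f(x)-W(x,y)f(y)\big)\dd y .
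\]
In both cases $L$ is self-adjoint on $L^2(I)$ and has norm at most $2$.

\begin{defi}[Realization and universality]\label{def:real}
Fix one of the two models. A sequence $(G_n,\alpha_n)$, defined for all large $n$, \emph{realizes} the dynamics of $W$ if
\[
\max_{t\in[0,T]}\|e^{-tL_n}g_n-e^{-tL}g\|\to0
\]
for all $T>0$, all $g\in L^\infty(I)$ and all $g_n\in V_n$ with $\|g_n-g\|\to0$. A class of graphs is \emph{universal} if the dynamics of every signed graphon has a realization whose underlying graphs belong to the class.\hfill$\square$
\end{defi}

In this language, the graphs sampled from $W\neq0$ with stochastic latent variables and sparsity parameter $\varepsilon_n=\omega(\log n/n)$ almost surely realize both dynamics at speed $1/(n\varepsilon_n)$~\cite[Thms.~2--5]{pgf}.

\subsection{A convergence criterion}
The next lemma is a version of the Trotter--Kato theorem (see~\cite[Ch.~1]{ethier}). Unless stated otherwise, functions converge in $L^2(I)$.

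\begin{lem}[Convergence of generators]\label{lem:tk}
The sequence $(G_n,\alpha_n)$ realizes the dynamics of $W$ if and only if
\begin{enumerate}
\item[(a)] there is a constant $C$ such that $L_n\succeq-C\,\Id$ for all large $n$, and
\item[(b)] for each $f\in L^\infty(I)$ there are $f_n\in V_n$ with $f_n\to f$ and $L_nf_n\to Lf$.
\end{enumerate}
In this case one can take $f_n=\tau_n^{-1}\int_0^{\tau_n}e^{-tL_n}\Pi_nf\dd t$, for any $\tau_n$ that tends to zero slowly enough.
\end{lem}
\begin{IEEEproof}
Consider a realization. If (a) fails, then along a subsequence there are unit eigenvectors $\phi_n$ with eigenvalues $-\lambda_n\to-\infty$. The data $g_n=e^{-\lambda_n}\phi_n$ tend to zero while $\|e^{-L_n}g_n\|=1$, a contradiction. For fixed $\tau$, the function $\tau^{-1}\int_0^\tau e^{-tL_n}\Pi_nf\dd t$ and its image $\tau^{-1}(\Id-e^{-\tau L_n})\Pi_nf$ under $L_n$ converge to the corresponding expressions for $L$. These tend to $f$ and $Lf$ as $\tau\to0$, which gives (b).

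Conversely, assume (a) and (b), and let $c=\max(C,2)+1$. The operators $R_n=(L_n+c)^{-1}\Pi_n(L+c)$ are uniformly bounded. For bounded $f$,
\[
R_nf-f_n=(L_n+c)^{-1}\big[\Pi_n(L+c)f-(L_n+c)f_n\big]\to0 .
\]
Hence $R_n\to\Id$ and $L_nR_n-R_nL=(\Pi_n-R_n)(L+c)\to0$ strongly. Both limits are uniform on the compact set $\{u(t):t\le T\}$, where $u(t)=e^{-tL}g$. The function $v_n=R_nu-e^{-tL_n}g_n$ satisfies $v_n(0)\to0$ and $\dot v_n=-L_nv_n+(L_nR_n-R_nL)u$. By (a) and Duhamel's formula, $v_n\to0$ uniformly on $[0,T]$.
\end{IEEEproof}

\begin{lem}[Reduction to step functions]\label{lem:diag}
Suppose that for each $K\ge2$ there is a sequence $(G_n^K,\alpha_n)$ that satisfies (a), with $C$ independent of $K$, and such that each $x\in V_K$ has approximants $f_n\to x$ with $L_nf_n\to\Pi_KLx$. Then $(G_n^{K(n)},\alpha_n)$ realizes the dynamics of $W$ whenever $K(n)\to\infty$ slowly enough.
\end{lem}
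\begin{IEEEproof}
Choose the approximants linearly in $x\in V_K$. For $n$ beyond some $n_K$, the bound in (a) holds and both approximation errors are at most $\|x\|/K$. Let $n\ge n_{K(n)}$ and take $x=\Pi_{K(n)}f$. Since $\Pi_Kf\to f$ and $\Pi_KL\Pi_Kf\to Lf$, we obtain (b).
\end{IEEEproof}

\section{Sparse realizations}\label{sect:upper}
We now build the sequences required by Lemma~\ref{lem:diag}. During the constructions $K$ is fixed, and the symbols $O$ and $o$ may depend on it. Edges are positive unless stated otherwise.

\subsection{Cores}
In our graphs of bounded degree, almost all nodes lie in $K$ trees, each of which reaches agreement quickly. The trees communicate through a small core. Let $\ell_n=\Theta(\sqrt n)$ be the least number of the form $\frac23(4^h-1)$, with $h\ge1$ an integer, that is at least $\sqrt n$.

\begin{defi}[Core]
A \emph{core} is a sequence of signed graphs with $O(\sqrt n)$ nodes and edges, and with distinct terminals $r_1,\dots,r_K$ of degree at most one, that has the following properties. Here $x=(f(r_1),\dots,f(r_K))\in V_K$.
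\begin{enumerate}
\item[(C1)] $\ell_n\En(f)\ge\langle x,Lx\rangle-o(1)\|x\|^2$, uniformly in $f$.
\item[(C2)] Each fixed $x$ has uniformly bounded extensions $f$ with $\ell_n\En(f)\to\langle x,Lx\rangle$.\hfill$\square$
\end{enumerate}
\end{defi}

Given a core, we define $G_n^K$ as follows. The core receives the first indices. For each $a$, the remaining nodes $i$ with $i/n\in J_a$ are arranged in a binary tree with root $r_a$ and depth at most $\log_2n$.

\begin{lem}\label{lem:core}
The graphs $G_n^K$, with speed $\alpha_n=n\ell_n$, satisfy the assumptions of Lemma~\ref{lem:diag} with $C=3$.
\end{lem}
\begin{IEEEproof}
For $f\in V_n$, let $x$ be its vector of terminal values and let $D$ be $\ell_n$ times the energy of the tree edges. By the Cauchy--Schwarz inequality, $|f(i)-x_a|^2\le D\log_2n/\ell_n$ on the $a$-th tree. The union $\Omega$ of the intervals of the non-core nodes has measure $1-o(1)$, and fewer than $K$ intervals $I_i$ meet two of the $J_a$. Therefore, uniformly in $f$,
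\begin{equation}\label{eq:close}
\|f\ind_\Omega-x\|\le o(1)\big(\sqrt D+\|x\|\big).
\end{equation}
In particular, $\|x\|^2\le(1+o(1))\|f\|^2+o(1)D$. With (C1), this gives for large $n$
\begin{equation}\label{eq:coercive}
\langle f,L_nf\rangle\ge D+\langle x,Lx\rangle-o(1)\|x\|^2\ge\tfrac12D-3\|f\|^2 .
\end{equation}

Now fix $y\in V_K$ and set $g=\Pi_KLy+4y$. Then $y$ minimizes $\Phi(x)=\langle x,(L+4)x\rangle-2\langle g,x\rangle$ on $V_K$. Likewise, $f_n=(L_n+4)^{-1}\Pi_ng$ minimizes $\Phi_n(f)=\langle f,(L_n+4)f\rangle-2\langle g,f\rangle$ on $V_n$. Since $\Phi_n(f_n)\le0$, \eqref{eq:coercive} shows that $\|f_n\|$ and the corresponding $D$ and $x$ are bounded. Thus \eqref{eq:close} and \eqref{eq:coercive} yield $\Phi_n(f_n)\ge\Phi(x)-o(1)\ge\Phi(y)-o(1)$.

Let $\hat f_n$ extend $y$ as in (C2) and be constant on each tree. Then $\hat f_n\to y$ and $\Phi_n(\hat f_n)\to\Phi(y)$. As $L_n+4\succeq\Id$,
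\[
\|\hat f_n-f_n\|^2\le\Phi_n(\hat f_n)-\Phi_n(f_n)\to0 .
\]
Hence $f_n\to y$ and $L_nf_n=\Pi_ng-4f_n\to\Pi_KLy$.
\end{IEEEproof}

\subsection{Realizations of bounded degree}
\begin{prop}\label{prop:core}
Every signed graphon has, for each $K\ge2$, a core of maximum degree at most three in the opposing model, and a planar core of maximum degree at most four in the repelling model.
\end{prop}
\begin{IEEEproof}
On $V_K$, the form $\langle x,Lx\rangle$ is a finite sum of terms $w(x_a-\sigma x_b)^2$. In the repelling model, $a<b$, $\sigma=1$ and $w=\int_{J_a\times J_b}W\in[-\frac14,\frac14]$. In the opposing model, the positive and negative parts of $W$ give terms with $a\le b$, $\sigma=\pm1$ and $w>0$.

\emph{Skeleton and resistors.} For each $a$, take a tree of maximum degree at most three whose leaves are $r_a$ and one \emph{port} for each occurrence of $x_a$ in the sum. These trees form the \emph{skeleton}, which does not depend on $n$. Its energy $\En_0$ has the following property.
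\begin{enumerate}
\item[(S)] $\En_0\ge0$; every $x$ has an extension with $\En_0=0$; and $\En_0(f)=0$ forces $f=f(r_a)$ on all the ports of $a$.
\end{enumerate}
We join the two ports of each term by a \emph{resistor}. This is a graph of size $O(\sqrt n)$ whose least energy, given the values $y,y'$ at its two ends, is $\ell_n^{-1}(w+o(1))(y-\sigma y')^2$, with a minimizer whose values are $O(|y|+|y'|)$.

Any skeleton with property (S), together with any resistors, is a core. Indeed, (C2) is immediate. Moreover, (S) implies that the value at each port of $a$ is $x_a+O(\sqrt{\En_0})$, so that
\[
\ell_n\En(f)\ge\ell_n\En_0+\langle x,Lx\rangle-O\big(\En_0+\sqrt{\En_0}\,\|x\|\big)-o(1)\|x\|^2 .
\]
This gives (C1) because $\ell_n\to\infty$.

In the opposing model, a resistor is a path of length $\lceil\ell_n/w\rceil$, with one negative edge if $\sigma=-1$. This proves the first claim. The rest of the proof concerns the repelling model.

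\emph{Resistors of either sign.} We say that a graph with two ends has conductance $c$ if its least energy is $c(y-y')^2$. Let $B_0$ consist of two isolated ends. To obtain $B_{h+1}$, join the ends of $B_h$ by a path of length four and attach a pendant edge to each of them. The two new leaves are the ends of $B_{h+1}$. By the series and parallel rules, $B_h$ has conductance $\frac14-\delta_h$, where
\[
\delta_0=\frac14,\qquad\delta_{h+1}=\frac{\delta_h}{4(1-\delta_h)},\qquad\text{and hence}\qquad\frac1{4\delta_h}-1=\frac23(4^h-1).
\]
Choose $h$ so that the last quantity is $\ell_n$. Between the ends $v,v'$ of $B_h$, add a negative edge and a path of length two. The conductance becomes $-\kappa$, with $\kappa=\frac14+\delta_h\le\frac13$. Next, attach pendant edges $sv$ and $s'v'$, and join $s$ to $s'$ by a path of length two. With $d=f(s)-f(s')$ and $z=f(v)-f(v')$, the least energy is
\[
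\frac{d^2}2+\min_z\Big[\frac{(d-z)^2}2-\kappa z^2\Big]=\Big(\frac12-\frac\kappa{1-2\kappa}\Big)d^2=-\frac{d^2}{\ell_n}.
\]
Finally, join $s$ to $s'$ by a path of length $\lceil\ell_n/(1+w)\rceil$. The conductance between $s$ and $s'$ is now $(w+o(1))/\ell_n$. The minimizer is bounded at $v$ and $v'$, because $|z|=|d|/(1-2\kappa)\le3|d|$, and elsewhere by the maximum principle. This resistor is series-parallel. Its ends have degree three, and its other nodes have degree at most four.

\emph{An averaging gadget.} Join the endpoints $v,v'$ of a negative edge by three paths of lengths $2$, $4$ and $4$. A path of length $m$ has energy at least $(f(v)-f(v'))^2/m$, and $\frac12+\frac14+\frac14=1$. The total energy is therefore non-negative, and it vanishes exactly when $f$ is affine along each path. Connect the three inner nodes of one path of length four, in order, to three outside nodes $i,j,k$. The resulting gadget admits zero energy if and only if $f(i)+f(k)=2f(j)$. It can be drawn without crossings inside a triangle with corners $i,j,k$.

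\emph{Removal of crossings.} Draw the core in the plane, with each resistor so small that only skeleton edges cross, two at a time. After subdividing edges, each crossing involves edges $v_1v_3$ and $v_2v_4$, where $v_1,\dots,v_4$ are new nodes in cyclic order around a small disc. Delete these two edges and place a node $v_0$ at the center. For $j=1,2,3$, draw in the sector $v_jv_0v_{j+1}$ a gadget for the relation
\[
f(v_j)+f(v_{j+1})=2f(v_0).
\]
These three relations hold for some value of $f(v_0)$ if and only if $f(v_1)=f(v_3)$ and $f(v_2)=f(v_4)$. Thus the modified skeleton, which is still independent of $n$, satisfies (S). The core is now planar, and all its degrees are at most four.
\end{IEEEproof}

Attaching the binary trees preserves planarity and the degree bounds, and gives a graph with at most $n+O(\sqrt n)$ edges. Lemmas~\ref{lem:diag} and~\ref{lem:core} now give the main result of this section.

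\begin{thm}[Realizations of bounded degree]\label{thm:upper}
Let $W$ be any signed graphon. Its repelling dynamics is realized by planar graphs of maximum degree at most four. Its opposing dynamics is realized by graphs of maximum degree at most three. In both cases the average degree is at most $2+o(1)$ and $\alpha_n=\Theta(n^{3/2})$.\hfill$\square$
\end{thm}

\begin{rem}[Average degree two is optimal]
Let $W\equiv1$. The $K$ functions $e^{-L}\ind_{J_a}$ are bounded below by $(1-e^{-1})/K$. On a component with fewer than $K$ nodes, the graph solution started from $\ind_{J_a}(i/n)$ vanishes for some $a$. So, in any realization and for every $K$, such components contain $o(n)$ nodes. There are thus $o(n)$ components, and at least $n-o(n)$ edges.\hfill$\square$
\end{rem}

\subsection{The role of the speed}
The speed in Theorem~\ref{thm:upper} cannot be bounded, but its growth rate is inessential.

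\begin{prop}\label{prop:speed}
In either model, if graphs of maximum degree at most $\Delta$ realize the dynamics of a graphon with $\|W\|_1>0$, then $\alpha_n\to\infty$.
\end{prop}
\begin{IEEEproof}
Otherwise $L_n$ is bounded along a subsequence. There, Lemma~\ref{lem:tk}(b) gives $L_nf_n\to Lf$ for every sequence $f_n$ that converges to a bounded $f$. Apply this to the indicators of the sets $\{i:i/n\in J_a\}$. At each node, at most $\Delta+1$ of their images are nonzero. So, for almost every $x$, at most $\Delta+1$ of the numbers $L\ind_{J_a}(x)$ are nonzero. For $x\notin J_a$ we have $L\ind_{J_a}(x)=-\int_{J_a}W(x,y)\dd y$, and therefore $\|\Pi_KW(x,\cdot)\|_1\le(\Delta+2)/K$. Letting $K\to\infty$ gives $W=0$ almost everywhere.
\end{IEEEproof}

\begin{rem}[Arbitrarily slow growth]\label{rem:slow}
Given a realization, let $N=N(n)\to\infty$ with $N=o(n)$. Form a graph on $n$ nodes from $\lfloor n/N\rfloor-1$ disjoint copies of $G_N$ and some isolated nodes. Give the $j$-th node of each copy an interval $I_i\subset(\frac{j-1}N,\frac jN]$, and use the speed $\alpha_N$. Condition (a) persists. So does (b), since the copies cover a set of measure $1-o(1)$. Hence the speed in Theorem~\ref{thm:upper} can diverge arbitrarily slowly. Applied to the dense sampled graphs of~\cite{pgf}, the same operation gives realizations with bounded speed and arbitrarily slowly growing degrees.\hfill$\square$
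\end{rem}

If a few nodes may have large degree, the repelling model needs no growth of the speed or of the average degree.

\begin{thm}[Realizations at constant speed]\label{thm:speed}
The repelling dynamics of every signed graphon is realized with $\alpha_n=10$ by graphs of average degree at most $9/4$.
\end{thm}
\begin{IEEEproof}
The matrix $L^K$ of $\Pi_KL$ on $V_K$ is symmetric, with zero row sums and with absolute row sums at most $2$. Hence
\[
M=(\Id-L^K/10)^{-1}-\Id=\sum_{j\ge1}(L^K/10)^j
\]
is symmetric, with zero row sums and with absolute row sums at most $1/4$. Let $m=\lfloor n^{2/3}\rfloor$ and $s=\lfloor n/(Km)\rfloor-2$. Inside each $J_a$, form $m$ disjoint stars, each with a hub and $s$ leaves. The other $o(n)$ nodes stay isolated. For $a<b$, join the hubs of $J_a$ to those of $J_b$ by a $\lfloor s|M_{ab}|\rfloor$-regular bipartite graph with sign $-\sign M_{ab}$. Each hub is adjacent to at most $s/4$ hubs, so there are at most $9n/8$ edges.

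The edges between hubs have energy at least $-\frac s2\sum_{\text{hubs }j}f(j)^2$. Share this amount among the leaves and use $(y-z)^2-z^2/2\ge-y^2$. This gives $L_n\succeq-10\,\Id$.

Let $M_n$ have off-diagonal entries $\sign(M_{ab})\lfloor s|M_{ab}|\rfloor/s$ and zero row sums, so that $M_n\to M$. Given $x\in V_K$, set $z=(\Id+M_n)^{-1}x$. Let $f_n$ equal $x_a$ on the leaves in $J_a$, $z_a$ on the hubs in $J_a$, and zero elsewhere. Then $f_n\to x$. At a hub, $L_nf_n=10s(z-x+M_nz)_a=0$. At a leaf, $L_nf_n=10(x_a-z_a)\to(L^Kx)_a$. Lemma~\ref{lem:diag} applies.
\end{IEEEproof}

\section{Lower bounds for the opposing dynamics}\label{sect:opp}
In this section $W$ is the \emph{complete bipartite graphon}: $W(x,y)=1$ if exactly one of $x,y$ is at most $1/2$, and $W(x,y)=0$ otherwise. We fix a realization $(G_n,\alpha_n)$ of its opposing dynamics. The plan is to cut $G_n$ into connected cells, and to show that a typical cell must exchange opinion with many others.

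\subsection{Removal of signs and an energy estimate}
\begin{lem}\label{lem:unsign}
The sequence is still a realization after all edges are made positive.
\end{lem}
\begin{IEEEproof}
Let $L_n^+$ be the new generator. For large $c$, the matrix $c\,\Id-L_n^+$ is the entrywise absolute value of $c\,\Id-L_n$. By the exponential series, $e^{-tL_n^+}-e^{-tL_n}$ has non-negative entries. Since $e^{-tL_n^+}\ind=\ind$, we have pointwise
\[
|(e^{-tL_n^+}-e^{-tL_n})\Pi_ng|\le\|g\|_\infty(\ind-e^{-tL_n}\ind).
\]
As $L\ind=0$, the right-hand side tends to zero in $L^2$, uniformly on $[0,T]$. We may replace $\Pi_ng$ by any $g_n\to g$ because $e^{-tL_n^+}$ is a contraction.
\end{IEEEproof}

From now on all edges are positive. Set $c_n=\alpha_n/n$ and $\nabla_{ij}f=f(i)-f(j)$, so that $\langle f,L_nh\rangle=c_n\sum_{\{i,j\}}\nabla_{ij}f\,\nabla_{ij}h$.

Fix $K$ and divide $I$ into $2K$ equal intervals $J_p$. The indices $p$ fall into two \emph{sides}, according to the half of $I$ that contains $J_p$. For $p\ne q$, the value of $L\ind_{J_q}$ on $J_p$ is $0$ if $p$ and $q$ are on the same side, and $-1/(2K)$ otherwise. The formula in Lemma~\ref{lem:tk}, with a common $\tau_n$, gives functions $F_p\in V_n$ such that
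\begin{equation}\label{eq:F}
F_p\ge0,\qquad\sum_pF_p=1,\qquad F_p\to\ind_{J_p},\qquad L_nF_p\to L\ind_{J_p}.
\end{equation}
Write $F=(F_p)_p$, and let $|\cdot|_1$ be the $\ell^1$ norm on $\R^{2K}$. By \eqref{eq:F}, $c_n\sum_{\{i,j\}}|\nabla_{ij}F|_1^2=O(1)$. For distinct $p,q$ on the same side, an edge-by-edge expansion gives
\begin{equation}\label{eq:cdc}
c_n\sum_{\{i,j\}}\big(F_p(i)+F_p(j)\big)(\nabla_{ij}F_q)^2=2\langle F_pF_q,L_nF_q\rangle-\langle F_q^2,L_nF_p\rangle\to0 .
\end{equation}
The limit is zero because $F_pF_q\to0$ and $\langle\ind_{J_q},L\ind_{J_p}\rangle=0$.

\subsection{Flows between cells}
Given labels $\lambda(i)\in\{1,\dots,2K\}$, a \emph{cell} is a connected component of the subgraph induced by the nodes with one label. A \emph{demand} is a pair $(C,q)$, where $C$ is a cell and $q$ is on the side opposite to its label.

\begin{prop}\label{prop:flow}
There are labels and edge weights $\theta_{ij}\ge0$, supported on edges whose endpoints have labels on opposite sides, such that
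\begin{equation}\label{eq:demand}
\sum_{\text{demands }(C,q)}\Big|\theta(C,q)-\frac{|C|}{2Kn}\Big|\to0 .
\end{equation}
Here $\theta(C,q)$ is the total weight of the edges from $C$ to nodes with label $q$.
\end{prop}
\begin{IEEEproof}
Let $\eta=1/(4K)$, and let $E_p$ be the set of edges with an endpoint at which $F_p\ge\eta$. By \eqref{eq:cdc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
c_n\sum_{\{i,j\}\in E_p}|\nabla_{ij}F_s|\,|\nabla_{ij}F|_1\to0\qquad\text{for distinct $p,s$ on the same side.}
\end{equation}
Draw independent $\xi_p$ uniformly in $[0,\eta]$, and let $\lambda(i)$ maximize $F_p(i)+\xi_p$ over $p$. Since $\max_pF_p(i)\ge2\eta$, we have $F_{\lambda(i)}(i)\ge\eta$. If an edge has labels $\lambda(i)=p\ne q=\lambda(j)$, then it belongs to $E_p\cap E_q$ and
\begin{equation}\label{eq:sandwich}
(F_p-F_q)(j)\le\xi_q-\xi_p\le(F_p-F_q)(i).
\end{equation}
This event has probability at most $(|\nabla_{ij}F_p|+|\nabla_{ij}F_q|)/\eta$.

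If $p$ and $q$ are on opposite sides, set $\theta_{ij}=\frac{c_n}2\nabla_{ij}(F_p-F_q)$. This weight does not depend on the order of the endpoints, and it is non-negative by \eqref{eq:sandwich}. All other edges get weight zero. For an edge with labels $p\ne q$, define the residual
\[
\rho_{ij}=|c_n\nabla_{ij}F-\theta_{ij}(e_p-e_q)|_1 ,
\]
where $(e_p)$ is the standard basis. If $p$ and $q$ are on the same side, then $\rho_{ij}=c_n|\nabla_{ij}F|_1$. Otherwise, $\sum_s\nabla_{ij}F_s=0$ gives $\rho_{ij}\le2c_n\sum_{s\ne p,q}|\nabla_{ij}F_s|$, and each such $s$ shares a side with $p$ or with $q$. In both cases, multiplying by the probability bound and summing over $E_p\cap E_q$ gives at most a constant times a fixed number of sums of the form \eqref{eq:small}. Thus the expectation of $\sum\rho_{ij}$ tends to zero. For each $n$ we fix a value of $\xi$ for which $\sum\rho_{ij}$ is at most its expectation.

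Every edge that leaves a cell has two different labels, and $\langle\ind_C,L_nF_q\rangle$ is the sum of $c_n\nabla_{ij}F_q$ over the edges with $i\in C$ and $j\notin C$. Hence
\[
\sum_{(C,q)}\big|\theta(C,q)+\langle\ind_C,L_nF_q\rangle\big|\le2\sum\rho_{ij}\to0 .
\]
Finally, $F_p(i)>2/3$ forces $\lambda(i)=p$. So, outside a set of vanishing measure, the label on $J_p$ is $p$. By \eqref{eq:F}, the $L^1$ norm of $L_nF_q+1/(2K)$ over the nodes with labels opposite to $q$ tends to zero. This proves \eqref{eq:demand}.
\end{IEEEproof}

\subsection{Clique minors and degrees}
We use a theorem of Mader~\cite{mader}: for every $r$ there is $D$ such that every nonempty graph without a clique minor of order $r$ has a node of degree at most $D$. By deleting such nodes one at a time, the edges can be oriented with all out-degrees at most $D$.

\begin{thm}[Obstructions for the opposing dynamics]\label{thm:minor}
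Let $(G_n,\alpha_n)$ realize the opposing dynamics of the complete bipartite graphon.
\begin{enumerate}
\item For every $r$ and all large $n$, $G_n$ has a clique minor of order $r$.
\item If $\alpha_n$ is bounded, then for every $\Delta$ only $o(n)$ nodes have degree at most $\Delta$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
1) Suppose that the claim fails along a subsequence, and take $K>2D$. Let $\Sigma_n$ be the sum of all the weights in Proposition~\ref{prop:flow}. Each cell has $K$ demands, and each edge of positive weight serves two demands. By \eqref{eq:demand}, $2\Sigma_n\to1/2$.

Contract the cells, and orient the resulting simple graph with out-degrees at most $D$. For each arc from $C$ to a cell with label $q$ on the opposite side, select the demand $(C,q)$. Every edge of positive weight serves a selected demand, and each cell has at most $D$ selected demands. By \eqref{eq:demand}, $\Sigma_n\le D/(2K)+o(1)$. This contradicts $\Sigma_n\to1/4$.

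2) Take $K>\Delta\ge1$ and $\gamma=1/(4K\Delta)$. By \eqref{eq:F}, all but $o(n)$ nodes $i$ satisfy $(L_nF_q)(i)\le-1/(4K)$ for the $K$ indices $q$ of one side. Suppose that such a node has degree at most $\Delta$. For each of these $q$, it has a neighbor $j$ with $F_q(j)-F_q(i)\ge\gamma/\alpha_n$. Some neighbor serves two indices $p\ne q$, and then the edge $\{i,j\}$ contributes at least $\gamma^3/(n\alpha_n^2)$ to \eqref{eq:cdc}. Each edge is chosen at most twice and $\alpha_n$ is bounded, so there are $o(n)$ such nodes.
\end{IEEEproof}

\section{Lower bounds for the repelling dynamics}\label{sect:rep}
We show that, in the repelling part of Theorem~\ref{thm:upper}, degree four cannot be lowered and planarity cannot be replaced by bounded treewidth. The flow argument above does not extend to this model, because repelling edges allow cancellations.

\subsection{Maximum degree three}
\begin{thm}[Obstruction to degree three]\label{thm:cubic}
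If graphs of maximum degree at most three realize the repelling dynamics of $W$, then $L\succeq0$. In particular, they cannot realize the repelling dynamics of $W\equiv-1$.
\end{thm}
\begin{IEEEproof}
We may assume $\|W\|_1>0$, so that $\alpha_n\to\infty$ by Proposition~\ref{prop:speed}. The matrix $B=L_n/\alpha_n$ has integer entries in $[-3,3]$ and satisfies $B\succeq-(C/\alpha_n)\Id$. There are finitely many such matrices of order at most three. So, for large $n$, every principal submatrix of $B$ of order at most three is positive semidefinite.

Let $\{i,j\}$ be a negative edge and let $z=e_i-e_j$. Then $B_{ij}=1$ and $B_{ii},B_{jj}\le1$, so $z^\top Bz\le0$. The submatrices indexed by $\{i,j,k\}$, for all $k$, now show that $Bz=0$. In particular $B_{ii}=B_{jj}=1$, which means that $i$ and $j$ have no other negative edge. The negative edges thus form a matching. By adding multiples of the vectors $z$ to any $f$, we can make it equal at the two ends of every negative edge without changing its energy. Hence $L_n\succeq0$, and Lemma~\ref{lem:tk}(b) gives $L\succeq0$. For $W\equiv-1$, however, $Lf=-f$ whenever $f$ has mean zero.
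\end{IEEEproof}

\subsection{Sums of matrices along a tree}
Consider a finite rooted tree in which each internal node $S$ has two children $S'$ and $S''$. The next lemma concerns positive semidefinite matrices that are added up along the tree, while parts are discarded to keep the rank small. If each initial matrix is concentrated on one coordinate, then most of the discarded mass is concentrated on few coordinates at each node. The constant depends neither on the dimension nor on the tree. The proof adapts the Bellman function with a parameter of Culiuc and Treil~\cite{culiuc}, who credit that idea to Nazarov.

\begin{lem}[Localization]\label{lem:local}
For each $k\ge1$ there is a constant $C_k$ with the following property. Let each node carry a $K\times K$ matrix $P_S\succeq0$ of rank at most $k$, such that $Z_S=P_{S'}+P_{S''}-P_S\succeq0$ at each internal node. Let each leaf $i$ have a label $a(i)\in\{1,\dots,K\}$. Then, for every $\Lambda>0$, there are sets $\mathcal A_S$ of at most $2k\Lambda$ indices such that
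\[
\sum_{S\text{ internal}}\ \sum_{a\notin\mathcal A_S}(Z_S)_{aa}\le C_k\sum_{\text{leaves }i}\Big(\frac{\tr P_i}\Lambda+\sum_{a\ne a(i)}(P_i)_{aa}\Big).
\]
\end{lem}
\begin{IEEEproof}
Write $P_S=F_SF_S^\top$ with $F_S\in\R^{K\times k}$. Since $P_S\preceq P_{S'}+P_{S''}$, we have $F_S=[F_{S'}\ F_{S''}]R_S$ for a matrix $R_S\in\R^{2k\times k}$ of norm at most one. For each $a$, define positive semidefinite matrices recursively. At a leaf $i$, let $M_i^a$ be the $k\times k$ identity if $a=a(i)$, and zero otherwise. At an internal node, let
\[
N_S^a=M_{S'}^a\oplus M_{S''}^a,\qquad M_S^a=R_S^\top N_S^aR_S .
\]
By induction, $\sum_aM_S^a\preceq\Id$, and so $\sum_a\tr N_S^a\le2k$. The set $\mathcal A_S=\{a:\tr N_S^a>1/\Lambda\}$ therefore has at most $2k\Lambda$ elements.

Fix $a$ and drop it from the notation. Let $x_S=F_S^\top e_a$ and, for $t\ge0$,
\[
b_S(t)=x_S^\top(\Id+tM_S)^{-1}x_S,\qquad d_S(t)=b_{S'}(t)+b_{S''}(t)-b_S(t).
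\]
Then $d_S(0)=(Z_S)_{aa}$. With $y=(x_{S'},x_{S''})$ we have $x_S=R_S^\top y$. Since $|R_Sz|\le|z|$,
\begin{align*}
b_S(t)&=\max_z\big[2y^\top R_Sz-|z|^2-t(R_Sz)^\top N_S(R_Sz)\big]\\
&\le\max_v\big[2y^\top v-|v|^2-t\,v^\top N_Sv\big]=b_{S'}(t)+b_{S''}(t).
\end{align*}
Thus $d_S(t)\ge0$. The sum over the tree telescopes, and for $t\ge\Lambda$ it gives
\begin{equation}\label{eq:telescope}
\sum_Sd_S(t)\le\sum_ib_i(t)\le\frac1\Lambda\sum_{i:a(i)=a}(P_i)_{aa}+\sum_{i:a(i)\ne a}(P_i)_{aa}.
\end{equation}

Now let $a\notin\mathcal A_S$, so that $\tr M_S\le\tr N_S\le1/\Lambda$. The function $\chi(t)=\det(\Id+tN_S)\det(\Id+tM_S)$ takes values in $[1,e^4]$ on $[0,2\Lambda]$, and $\chi d_S$ is a polynomial of degree at most $3k$. By equivalence of norms, every polynomial $\pi$ of degree at most $3k$ satisfies $|\pi(0)|\le c_k\int_1^2|\pi(s)|\dd s$. Taking $\pi(s)=(\chi d_S)(\Lambda s)$ gives
\[
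(Z_S)_{aa}=d_S(0)\le e^4c_k\int_1^2d_S(\Lambda s)\dd s .
\]
Sum over the nodes $S$ with $a\notin\mathcal A_S$, apply \eqref{eq:telescope}, and sum over $a$.
\end{IEEEproof}

\subsection{Treewidth}
We say that a signed graph has \emph{width} at most $w$ if its nodes are the leaves of a rooted binary tree such that $\rank A_{S,S^c}\le w$ for every tree node $S$. Here $S$ is identified with the set of leaves below it. This is a version over $\R$ of the rank-width of~\cite{oum}.

A graph of treewidth $t$ has width at most $t+1$, for any signs. To see this, root a tree decomposition and attach each graph node as a new leaf to a bag that contains it. Give the leaf the same bag, and make the tree binary by duplicating bags. Every edge between $S$ and $S^c$ has an endpoint in the bag at $S$. So the nonzero entries of $A_{S,S^c}$ are covered by at most $t+1$ rows and columns in total. It remains to delete the branches without graph nodes and to suppress the nodes with one child.

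We define a graphon $W^\star$ as follows. For each $m\ge1$, let $K=2^m$ and let $H$ be a Hadamard matrix of order $K$, so that $H_{ab}=\pm1$ and $HH^\top=K\,\Id$. Divide $(2^{-m},2^{-m+1}]$ into $2K$ intervals $U_1,\dots,U_K,U_1',\dots,U_K'$ of equal length $\mu$. Set $W^\star=H_{ab}$ on $U_a\times U_b'$ and on $U_b'\times U_a$. Outside all these rectangles, set $W^\star=0$.

\begin{thm}[Obstruction to bounded treewidth]\label{thm:width}
If $(G_n,\alpha_n)$ realizes the repelling dynamics of $W^\star$, then the width of $G_n$, and hence its treewidth, tends to infinity.
\end{thm}
\begin{IEEEproof}
Suppose that the width is at most $w$ along a subsequence, with $w\ge1$. Set $k=4w$ and $\Lambda=8C_k$, and work with a block of $W^\star$ of order $K\ge(4k\Lambda)^2$. The vectors $h_b=He_b/\sqrt K$ form an orthonormal basis, and $|e_a^\top h_b|=K^{-1/2}$.

\emph{Step 1: partial sums of small rank.} By Lemma~\ref{lem:tk}, there are $\phi_a\to\ind_{U_a}$ and $\psi_b\to\ind_{U_b'}$ in $V_n$ with $L_n\phi_a\to L\ind_{U_a}$ and $L_n\psi_b\to L\ind_{U_b'}$. View $\phi(i)$ and $\psi(i)$ as column vectors in $\R^K$, and set
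\[
Y_i=(L_n\phi)(i)\,\psi(i)^\top-\phi(i)\,(L_n\psi)(i)^\top,\qquad X_i=\frac{Y_iH^\top+HY_i^\top}{2\mu K}.
\]
We have $L\ind_{U_b'}=-\mu H_{ab}$ on $U_a$, and $L\ind_{U_a}=-\mu H_{ab}$ on $U_b'$. So the step function $Y$ converges in $L^1(I)$ to $\mu e_ae_a^\top H$ on $U_a$, to $-\mu He_be_b^\top$ on $U_b'$, and to zero elsewhere. Consequently, in $L^1(I)$,
\begin{equation}\label{eq:limitX}
X\to\sum_a\ind_{U_a}e_ae_a^\top-\sum_b\ind_{U_b'}h_bh_b^\top .
\end{equation}
Let $\Phi$ and $\Psi$ be the $n\times K$ matrices with columns $\phi_a$ and $\psi_b$, and let $D_S$ be the diagonal projection on $S$. By symmetry of $L_n$,
\[
\sum_{i\in S}Y_i=\Phi^\top(L_nD_S-D_SL_n)\Psi .
\]
The commutator has rank $2\rank A_{S,S^c}$. Hence $X_S=\sum_{i\in S}X_i$ has rank at most $k$ at every tree node, and it vanishes at the root.

\emph{Step 2: cancellation.} We construct $P_S,Q_S\succeq0$ such that $X_S=P_S-Q_S$ and the ranges of $P_S$ and $Q_S$ intersect trivially. At a leaf, take the positive and negative parts of $X_i$. At an internal node, let $Z_S\succeq0$ have maximal trace subject to $Z_S\preceq P_{S'}+P_{S''}$ and $Z_S\preceq Q_{S'}+Q_{S''}$, and set
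\[
P_S=P_{S'}+P_{S''}-Z_S,\qquad Q_S=Q_{S'}+Q_{S''}-Z_S .
\]
If both ranges contained a vector $v\ne0$, a small multiple of $vv^\top$ could be added to $Z_S$. So the ranges intersect trivially, and $\rank P_S+\rank Q_S=\rank X_S\le k$. In particular, both matrices vanish at the root.

Positive and negative parts are Lipschitz functions of a symmetric matrix. By \eqref{eq:limitX}, the step functions $P_i$ and $Q_i$ converge in $L^1$ to $\sum_a\ind_{U_a}e_ae_a^\top$ and $\sum_b\ind_{U_b'}h_bh_b^\top$. By telescoping,
\begin{equation}\label{eq:mass}
\frac1n\sum_S\tr Z_S=\frac1n\sum_i\tr P_i\to K\mu .
\end{equation}

\emph{Step 3: localization in two bases.} Apply Lemma~\ref{lem:local} to the $P_S$, with $a(i)=a$ if $i/n\in U_a$ and with arbitrary labels elsewhere. We obtain orthogonal projections $E_S$, each on the span of at most $2k\Lambda$ vectors $e_a$, such that
\[
\frac1n\sum_S\tr\big((\Id-E_S)Z_S\big)\le\frac{C_kK\mu}\Lambda+o(1)=\frac{K\mu}8+o(1).
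\]
Apply the lemma also to the $Q_S$, written in the basis $(h_b)$. The matrices $Z_S$ are the same. We obtain the same bound for projections $E_S'$, each on the span of at most $2k\Lambda$ vectors $h_b$.

As in the uncertainty principle of~\cite{donoho}, the Frobenius norm of $E_SE_S'$ is at most $2k\Lambda/\sqrt K\le1/2$. In operator norm, $\|E_S+E_S'\|\le1+\|E_SE_S'\|\le3/2$, and so $(\Id-E_S)+(\Id-E_S')\succeq\frac12\Id$. Adding the two bounds gives
\[
\frac1{2n}\sum_S\tr Z_S\le\frac{K\mu}4+o(1),
\]
which contradicts \eqref{eq:mass}.
\end{IEEEproof}

\section{Universal classes}\label{sect:main}
To combine these results we need the theorem of Robertson and Seymour~\cite{rs}: for every planar graph, the graphs that do not contain it as a minor have bounded treewidth.

\begin{thm}[Characterization of universal classes]\label{thm:main}
In the sense of Definition~\ref{def:real}, the following statements hold.
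\begin{enumerate}
\item A minor-closed class is universal for the repelling model if and only if it contains all planar graphs. It is universal for the opposing model if and only if it contains all graphs.
\item The graphs of maximum degree at most $\Delta$ are universal for the repelling model if and only if $\Delta\ge4$, and for the opposing model if and only if $\Delta\ge3$.
\item The repelling dynamics of every signed graphon has a realization with bounded speed and bounded average degree. The opposing dynamics of the complete bipartite graphon has none.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The positive statements follow from Theorems~\ref{thm:upper} and~\ref{thm:speed}. A minor-closed class that omits a planar graph has bounded treewidth, so Theorem~\ref{thm:width} applies. A minor-closed class that omits any graph excludes a clique minor, and so do the graphs of maximum degree two; here part~1 of Theorem~\ref{thm:minor} applies. The remaining claims are Theorem~\ref{thm:cubic} and part~2 of Theorem~\ref{thm:minor}.
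\end{IEEEproof}

\section{Discussion}\label{sect:discussion}
The closest work is~\cite{pgf}, from which we take the graphon models and the notion of convergence. Its condition on the degrees comes from the concentration of sampled adjacency matrices in operator norm. For interacting diffusions on random graphs, Oliveira and Reis~\cite{oliveira} need only diverging average degree. On random graphs with bounded average degree and the usual normalization, the limit is instead a dynamics on a random tree; see~\cite{lacker}. Our constructions do not improve the threshold for \emph{sampled} graphs. They show that its conclusion holds for designed graphs of bounded degree, at a different speed. Our lower bounds apply to all graph sequences, sampled or not.

The scheme of Section~\ref{sect:upper}, in which hidden nodes of negligible mass create a prescribed nonlocal energy, follows the program of Camar-Eddine and Seppecher~\cite{camar} for conductivity in three dimensions. The link between negative conductances and planarity is also known. It was studied by Schr{\o}der~\cite{schroder}. Milton and Seppecher~\cite{milton} used a virtual crossing to realize arbitrary real symmetric response matrices with planar networks at a fixed frequency. These works allow freely chosen conductances and prescribe a response at finitely many terminals. Theorem~\ref{thm:upper} adds the restriction to weights $\pm1$, the optimal degree, and the uniform lower bound on the generator that convergence in time requires.

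On the side of obstructions, Curtis, Ingerman and Morrow~\cite{curtis} characterized the responses of positive planar networks with all terminals on one face. In our setting the nodes of an interval may be scattered anywhere in the graph, the dynamics is matched only asymptotically, and the excluded minor is arbitrary. We know of no earlier counterpart of Theorems~\ref{thm:minor}--\ref{thm:width}. For treewidth, the difficulty is that errors may be spread over a decomposition tree of unbounded depth. Lemma~\ref{lem:local} handles this because its constant does not depend on the tree. Its rational Bellman function and polynomial extrapolation come from~\cite{culiuc}; the reduction from dynamics to cancellation in two bases is specific to the present problem.

\section{Conclusion}\label{sect:conclusion}
When graphs and speeds may be designed, the repelling and the opposing models have different and sharp sparsity limits, although the known convergence theorem for sampled graphs treats them alike. The repelling model can imitate every signed graphon on planar graphs of degree four. The opposing model can do so with degree three, but not within any proper minor-closed class.

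Our results are qualitative, and the bounds on minors and treewidth each use one explicit graphon. Two questions remain open: which individual graphons can be realized within a given class, and how the best approximation error depends on the number of nodes and on the treewidth.

\begin{thebibliography}{99}
\bibitem{shi} G. Shi, C. Altafini, and J. S. Baras, ``Dynamics over signed networks,'' \emph{SIAM Review}, vol.~61, 2019.
\bibitem{altafini} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{pgf} R. Prisant, F. Garin, and P. Frasca, ``Opinion dynamics on signed graphs and graphons,'' arXiv:2505.04472, 2025.
\bibitem{medvedev} G. S. Medvedev, ``The nonlinear heat equation on dense graphs and graph limits,'' \emph{SIAM J. Math. Anal.}, vol.~46, 2014.
\bibitem{oliveira} R. I. Oliveira and G. Reis, ``Interacting diffusions on random graphs with diverging degrees: hydrodynamics and large deviations,'' arXiv:1807.06898, 2018.
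\bibitem{bayraktar} E. Bayraktar, S. Chakraborty, and R. Wu, ``Graphon mean field systems,'' arXiv:2003.13180, 2020.
\bibitem{camar} M. Camar-Eddine and P. Seppecher, ``Closure of the set of diffusion functionals with respect to the Mosco-convergence,'' \emph{Math. Models Methods Appl. Sci.}, vol.~12, 2002.
\bibitem{milton} G. W. Milton and P. Seppecher, ``Realizable response matrices of multiterminal electrical, acoustic, and elastodynamic networks at a given frequency,'' arXiv:0712.1066, 2007.
\bibitem{schroder} K. Schr{\o}der, ``Mixed-sign conductor networks,'' REU report, University of Washington, 1995.
\bibitem{culiuc} A. Culiuc and S. Treil, ``The Carleson embedding theorem with matrix weights,'' arXiv:1508.01716, 2015.
\bibitem{ethier} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{mader} W. Mader, ``Homomorphieeigenschaften und mittlere Kantendichte von Graphen,'' \emph{Math. Ann.}, vol.~174, 1967.
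\bibitem{oum} S. Oum and P. Seymour, ``Approximating clique-width and branch-width,'' \emph{J. Combin. Theory Ser. B}, vol.~96, 2006.
\bibitem{donoho} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol.~49, 1989.
\bibitem{rs} N. Robertson and P. D. Seymour, ``Graph minors. V. Excluding a planar graph,'' \emph{J. Combin. Theory Ser. B}, vol.~41, 1986.
\bibitem{lacker} D. Lacker, K. Ramanan, and R. Wu, ``Marginal dynamics of interacting diffusions on unimodular Galton--Watson trees,'' arXiv:2009.11667, 2020.
\bibitem{curtis} E. B. Curtis, D. Ingerman, and J. A. Morrow, ``Circular planar graphs and resistor networks,'' \emph{Linear Algebra Appl.}, vol.~283, 1998.
\end{thebibliography}

\end{document}
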